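\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\re}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\sQ}{\mathcal Q}
\newcommand{\Qred}{\mathcal Q^{\mathrm{red}}}
\newcommand{\eps}{\varepsilon}
\title{Genetic drift is sufficient for identifiability in the admixture model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In the admixture model the genotype of individual $i$ at SNP $s$ is binomial with parameters $2$ and $(FQ)_{si}$. Here $F$ holds the allele frequencies of $K$ ancestral populations at $M$ SNPs, and $Q$ holds the ancestry proportions of $N$ individuals. The usual conditions for identifiability ask for anchors, that is, unadmixed individuals or private alleles. We show that no anchors are needed if the ancestral populations arose by genetic drift along a tree. For Wright--Fisher drift, and also for Balding--Nichols drift, the genotype moments of order at most three determine $K$, $Q$, the rooted tree and all its branch lengths. This holds for every tree and all positive branch lengths. We only require that $Q$ keeps rank $K$ when any one individual is removed, so that $K+1$ individuals can suffice, and that the unknown frequency distribution at the root is skewed. One outgroup genome can replace the skewness. If the drift mechanism is itself unknown and varies between branches, the tree is still identified, and so is $Q$, except for the division of ancestry within pairs of sister populations. For fixed $N$ we obtain an estimator of $Q$ with error $O_P(M^{-1/2})$, and we show that anchor SNPs alone admit no consistent estimator.
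\end{abstract}

\section{Introduction}

A sample of $N$ diploid individuals is genotyped at $M$ diallelic SNPs. In the admixture model \cite{PSD,ANL} their genomes derive from $K$ ancestral populations. The entry $F_{sk}\in[0,1]$ of the $M\times K$ matrix $F$ is the frequency of the counted allele of SNP $s$ in population $k$. The $i$-th column of the $K\times N$ matrix $Q$ is a probability vector, which gives the ancestry of individual $i$. Given $F$, the genotypes are independent, with
\begin{equation}\label{eq:model}
G_{si}\sim\operatorname{binomial}(2,\Pi_{si}),\qquad \Pi=FQ.
\end{equation}

If $R$ is an invertible matrix whose columns sum to one, then $(FR,R^{-1}Q)$ has the same product as $(F,Q)$. Ancestry proportions therefore have a meaning only under further assumptions. Cabreros and Storey \cite{CS} proposed anchor conditions: each population has an unadmixed individual in the sample, or each population has an allele that all others lack. Van Waaij \cite{vW} proved that either condition, together with a rank condition on the other matrix, gives identifiability, also for unknown $K$. He found the anchors restrictive, and asked for an identifiable model without them or for a proof that they are needed. His reason for studying identifiability was that consistent estimation depends on it.

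Later work on the admixture model describes the range of equally likely estimates \cite{HBP}, and gives conditions for uniqueness that again involve unadmixed individuals \cite{Heinzel}. In matrix factorisation, anchors have been relaxed to scattering and facet conditions \cite{FMHS,AG,VGL}. These still put a factor on the boundary of its parameter space, and they take $\Pi$ as given. A genetic study, however, sees only two alleles for each entry of $\Pi$, and it often has millions of SNPs but few individuals. For fixed $N$ and $M\to\infty$, second moments recover the row space of $Q$, but not $Q$ itself \cite{vWL}. Moment methods for topic models avoid anchors \cite{AGHKT,NH}, but in our terms they assume a Dirichlet law for the columns of $Q$ and let $N\to\infty$.

We use instead the fact that ancestral populations have a history. We assume that their allele frequencies descend from a common ancestor by genetic drift along a tree. This is a standard assumption. It underlies $f$-statistics and TreeMix \cite{Patterson,PP}, which work with second moments of sampled populations. The star tree with beta distributed drift \cite{BN} is the correlated allele frequency model of \textsc{structure} \cite{FSP}.

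The main results, Theorems~\ref{thm:general} and~\ref{thm:main}, say that drift identifies the admixture model. The number of populations, the tree, the branch lengths and the distribution at the root are all unknown. No set of exceptional branch lengths is excluded. All individuals may be heavily admixed, and a population may be a ``ghost'' that contributes only a small fraction to any of them. Theorem~\ref{thm:rate} gives an estimator that converges at the parametric rate for fixed $N$. To our knowledge these are the first results that recover $Q$ from finitely many admixed individuals when the ancestral populations are related by an unknown tree. Theorem~\ref{thm:anchor} shows that anchor SNPs cannot do this, and Theorem~\ref{thm:necessary} shows that our two side conditions cannot be dropped.

Removing a linear ambiguity by higher moments is the idea of independent component analysis \cite{Comon}. Its extensions in \cite{MZ,RSZ} treat uncorrelated components whose moment tensors have a known pattern of zeros. Our components are correlated. Zeros appear only after a correction that depends on two unknown moments of the root, and their pattern depends on the unknown tree. The central step is to prove that only one correction can work (Proposition~\ref{prop:root}). It rests on the fact that drift is never more skewed than a beta distribution with the same mean and variance.

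\paragraph{Notation}
We write $e_k$ for the standard basis vectors and $e$ for the vector of ones, and $\sigma(x)=e^\top x$. As in \cite{vW}, $Q_{k\star}$ is a row and $Q_{\star i}$ a column of $Q$, and $\sQ_K$ is the set of $K\times N$ matrices whose columns are probability vectors. We write $Q\sim\tilde Q$ if the two matrices agree up to the order of their rows. Symmetric multilinear forms are identified with homogeneous polynomials. For a bilinear form $C$, for example, $3\sigma C$ is the trilinear form $\sigma(x)C(y,z)+\sigma(y)C(x,z)+\sigma(z)C(x,y)$. Throughout, $K\ge2$.

\section{Identifiability}

As in \cite{vWL}, the matrix $Q$ is fixed and the rows of $F$ are independent copies of a random row vector $f\in[0,1]^K$. Put $\pi=fQ$. The rows of $G$ are then independent copies of a vector $g\in\{0,1,2\}^N$, and the law of $g$ is all that can be learned from infinitely many SNPs. We call it the \emph{genotype law} of $(f,Q)$. Each of its probabilities is the expectation of a polynomial in $\pi$ of degree at most $2N$.

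\begin{definition}
A set of pairs $(f,Q)$, in which $K$ may vary, is \emph{identifiable from genotypes} if any two of its pairs $(f,Q)$ and $(\tilde f,\tilde Q)$ with the same genotype law satisfy $K=\tilde K$ and $Q\sim\tilde Q$.
\end{definition}

When $Q$ is known and has rank $K$, the matrix $\Pi$ determines $F$. So we concentrate on $Q$.

\subsection{The anchor condition}

Anchor SNPs allow $Q$ to be computed from $\Pi$ \cite{vW}. They do not allow it to be computed from the genotype law, however large $N$ is.

\begin{theorem}\label{thm:anchor}
Let $Q\in\sQ_K$ have rank $K$ and positive entries, and let the support of $f$ have an interior point. Then there is a pair $(\tilde f,\tilde Q)$ with the same genotype law, such that $\tilde Q\in\sQ_K$ has rank $K$, $\tilde Q\not\sim Q$, and $\PP(\tilde f=e_k^\top)>0$ for all $k$.
\end{theorem}
\begin{proof}
Let $m(f)$ list the moments of $f$ of degrees $1,\dots,2N$, and let $\mathcal C$ be the convex set of these lists for all laws on $[0,1]^K$. If $m(f)$ were not interior to $\mathcal C$, a supporting hyperplane would give a nonconstant polynomial that is nonnegative on the cube and has expectation zero. It would vanish on the support of $f$, which is impossible.

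Take $R$ close to the identity, with columns summing to one, and take $\eta>0$ small. Since $m(f)$ is interior,
\[
m(fR)=(1-\eta)m^*+\frac\eta K\sum_k m(e_k^\top)\qquad\text{for some }m^*\in\mathcal C.
\]
The right side is $m(\tilde f)$ for a law on the cube with the required atoms. Put $\tilde Q=R^{-1}Q\in\sQ_K$. Then $\tilde f\tilde Q$ and $fQ$ have the same moments up to degree $2N$. Finally, $\tilde Q\sim Q$ only if $R$ is a permutation matrix.
\end{proof}

The law of $f$ may itself have atoms at all $e_k^\top$. So for fixed $N$ no estimator of $Q$ is consistent over the model in which each population has a positive fraction of anchor SNPs.

\subsection{Drift along a tree}

Put $h(p)=p(1-p)$.

\begin{definition}
A \emph{drift kernel} with constants $(u,w)$ is a Markov kernel on $[0,1]$ such that, for every starting point $p$, the new frequency $Y$ satisfies
\[
\E Y=p,\qquad \E h(Y)=u\,h(p),\qquad \E[h(Y)(1-2Y)]=w\,h(p)(1-2p),
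\]
where $0<u<1$ and $0<w\le u^2/(2-u)$.
\end{definition}

\begin{example}
The \emph{Wright--Fisher kernel} runs the diffusion with generator $\frac12h(p)\,d^2/dp^2$ for a time $t>0$. The two polynomials above are eigenfunctions \cite{Kimura}, and $u=e^{-t}$, $w=u^3$. A varying population size only changes $t$.

The \emph{Balding--Nichols kernel} \cite{BN} draws $Y$ from $\operatorname{beta}(\lambda p,\lambda(1-p))$, with $Y=p$ for $p\in\{0,1\}$. It has $u=\lambda/(\lambda+1)$ and $w=u^2/(2-u)$.

Binomial sampling of $n\ge3$ gene copies has $u=1-1/n$ and $w=u(2u-1)$. Under composition of kernels the constants multiply. Since $(2-u_1)(2-u_2)\ge2-u_1u_2$, any composition of drift kernels is a drift kernel.
\end{example}

\begin{definition}
A \emph{drift tree} consists of a rooted tree with leaves $1,\dots,K$, in which every inner vertex has at least two children, a drift kernel on each edge, and a law for the root frequency $p$ with $\alpha:=\E h(p)>0$. Frequencies $p_v$ are generated down the tree, each from the frequency of its parent, independently along different edges. We put $f=(p_1,\dots,p_K)$. The drift tree is \emph{skewed} if
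\[
\beta:=\E[h(p)(1-2p)]\ne0.
\]
A \emph{cherry} is a vertex that has exactly two children, both of them leaves.
\end{definition}

Any strictly decreasing density at the root gives $\beta>0$. This is the usual shape of the frequency spectrum when derived alleles are counted.

Let $\Qred_K$ be the set of matrices in $\sQ_K$ that have rank $K$ after any one column is deleted. This holds for $K+1$ individuals in general position. It also holds for $K$ groups with linearly independent ancestry vectors and two individuals in each group.

\subsection{Sufficient conditions for identifiability}

For a drift tree define a quadratic and a cubic form on $\re^K$ by
\begin{equation}\label{eq:UW}
\begin{aligned}
U(x,x)&=\E\big[(fx)\,(\sigma(x)-fx)\big],\\
W(x,x,x)&=\E\big[(fx)\,(\sigma(x)-fx)\,(\sigma(x)-2fx)\big].
\end{aligned}
\end{equation}
Let $\Psi$ be the vector of all numbers $U(Q_{\star i},Q_{\star j})$, and of all numbers $W(Q_{\star i},Q_{\star j},Q_{\star l})$ with $i,j,l$ not all equal.

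\begin{lemma}\label{lem:observe}
\begin{enumerate}[(a)]
\item There is a function $\psi$, depending only on $N$, with $\E\psi(g)=\Psi$. It vanishes at $g=(0,\dots,0)$ and at $g=(2,\dots,2)$.
\item Suppose two drift trees, with $Q\in\Qred_K$ and $\tilde Q\in\Qred_{\tilde K}$, give the same $\Psi$. Then $K=\tilde K$, and $Q=R\tilde Q$ for an invertible matrix $R$ such that
\[
\sigma(Rx)=\sigma(x),\quad \tilde U(x,y)=U(Rx,Ry),\quad \tilde W(x,y,z)=W(Rx,Ry,Rz).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The entries of $\Psi$ are the expectations of
\[
\tfrac12(\pi_i+\pi_j)-\pi_i\pi_j\quad\text{and}\quad
\tfrac13(\pi_i+\pi_j+\pi_l)-\pi_i\pi_j-\pi_i\pi_l-\pi_j\pi_l+2\pi_i\pi_j\pi_l .
\]
No variable occurs to the third power. In each monomial replace a factor $\pi_i^2$ by $g_i(g_i-1)/2$ and a simple factor $\pi_i$ by $g_i/2$. By \eqref{eq:model} this preserves expectations. The two values of $\psi$ are checked directly.

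(b) The form $U$ is nondegenerate by Lemma~\ref{lem:moments}, so the matrix $Q^\top UQ$ has rank $K$ and the same kernel as $Q$. Hence $K=\tilde K$, and $Q=R\tilde Q$ with $R$ invertible. The first two identities hold on the columns of $\tilde Q$, which span $\re^K$. The third holds on triples of columns whose indices are not all equal. Each column is a linear combination of the others, so it holds on all triples.
\end{proof}

The first theorem assumes nothing about the drift kernels beyond their definition.

\begin{theorem}\label{thm:general}
Suppose two skewed drift trees, with $Q\in\Qred_K$ and $\tilde Q\in\Qred_{\tilde K}$, have the same genotype law, or merely the same $\Psi$. Then $K=\tilde K$, and after relabelling the populations:
\begin{enumerate}[(a)]
\item the two rooted trees are equal;
\item $Q_{k\star}=\tilde Q_{k\star}$ for every leaf $k$ whose parent is not a cherry;
\item $Q_{j\star}+Q_{k\star}=\tilde Q_{j\star}+\tilde Q_{k\star}$ if $j$ and $k$ are the children of a cherry.
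\end{enumerate}
In particular $Q\sim\tilde Q$ if the tree has no cherry, for instance if it is a star with $K\ge3$.
\end{theorem}
\begin{proof}
The required theory is developed in Appendices~\ref{sec:moments} and~\ref{sec:splittings}. By Lemma~\ref{lem:observe}, $(e_k)$ and $(Re_k)$ are two tree bases (Definition~\ref{def:basis}) for the same forms $\sigma,U,W$. Proposition~\ref{prop:unique} gives (a). It also shows that, after relabelling, $R$ is block diagonal, with a $2\times2$ block for each cherry and a $1\times1$ block for each remaining leaf. The columns of $R$ sum to one, so $Q=R\tilde Q$ gives (b) and (c).
\end{proof}

For the two standard models of drift the cherries are resolved as well.

\begin{theorem}\label{thm:main}
Let $\mathcal M^{\mathrm{WF}}$ be the set of all pairs $(f,Q)$ in which $K\ge2$ is arbitrary, $Q\in\Qred_K$, and $f$ comes from a skewed drift tree with Wright--Fisher kernels. Then $\mathcal M^{\mathrm{WF}}$ is identifiable from genotypes. Up to relabelling, $\Psi$ determines $K$, $Q$, the rooted tree, the constants of every edge, $\alpha$ and $\beta$. The same holds for the model $\mathcal M^{\mathrm{BN}}$ with Balding--Nichols kernels.
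\end{theorem}
\begin{proof}
Continue the previous proof. Lemma~\ref{lem:cherry}, applied to the plane of each cherry, shows that each $2\times2$ block of $R$ is a permutation matrix. After relabelling, $R$ is the identity. So $Q=\tilde Q$, $U=\tilde U$ and $W=\tilde W$. By \eqref{eq:entries} these forms determine the moments $\alpha_v,\beta_v$ at every vertex. The constants of an edge are the ratios of these moments at its two ends.
\end{proof}

The proof uses the type of the kernels only on the edges below cherries. The other edges may carry arbitrary drift kernels.

An outgroup can take the place of skewness. Suppose that each SNP comes with one more allele $g_0\in\{0,1\}$. Assume that, given the root frequency $p$, it equals $1$ with probability $p$ and is independent of everything else. This is the case if it is sampled from a population that left the root along a branch of its own.

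\begin{corollary}
If the law of $(g_0,g)$ is given, then the conclusions of Theorems~\ref{thm:general} and~\ref{thm:main} on $K$, $Q$, the tree and the edges hold for all root laws that are not concentrated on $\{0,\frac12,1\}$.
\end{corollary}
\begin{proof}
Conditioning on $g_0=0$ or $g_0=1$ reweights the root law by $1-p$ or by $p$, and changes nothing else. We have
\[
\E[(1-p)h(p)(1-2p)]-\E[p\,h(p)(1-2p)]=\E[h(p)(1-2p)^2]>0.
\]
So the first drift tree is skewed conditionally on one of the two values. By \eqref{eq:entries}, a drift tree is skewed if and only if $W\neq0$. By Lemma~\ref{lem:observe} the second drift tree is therefore skewed conditionally on the same value, and the theorems apply.
\end{proof}

\begin{remark}
Data sets often omit the SNPs that are monomorphic in the sample. By Lemma~\ref{lem:observe}(a) this only multiplies $\E\psi(g)$ by a positive constant. Tree bases are defined up to such constants, so $K$, $Q$, the tree and the edges remain identified to the same extent.
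\end{remark}

\section{Necessary conditions}

Theorem~\ref{thm:anchor} shows that some restriction on the law of $f$ is needed. Besides drift, we assumed skewness and a rank condition slightly stronger than the one in \cite{vW}. Neither assumption can simply be removed.

\begin{theorem}\label{thm:necessary}
\begin{enumerate}[(a)]
\item Let $K\ge3$, and let $Q\in\Qred_K$ have positive entries. There are a star-shaped drift tree with $\beta=0$ and a matrix $\tilde Q\in\Qred_K$, $\tilde Q\not\sim Q$, such that $(f,Q)$ and $(f,\tilde Q)$ have the same genotype law.
\item For $K=N=2$, the model of skewed Wright--Fisher drift trees with invertible $Q\in\sQ_2$ is not identifiable from genotypes.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $p=\frac12$ almost surely. Gauss--Hermite quadrature gives a bounded symmetric variable $\zeta$ with the moments of a standard normal variable up to order $2N$. Fix a small $\eta>0$. On each edge use the Balding--Nichols kernel with $u=1-4\eta^2$, except that from the starting point $\frac12$ the new frequency is $\frac12+\eta\zeta$. This is a drift kernel. If $R$ is orthogonal and $Re=e$, then $fR$ and $f$ have the same moments up to degree $2N$. Since $K\ge3$, there are such matrices $R\ne I$ arbitrarily close to $I$. Take $\tilde Q=RQ$.

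(b) For a Wright--Fisher kernel, $\E Y^n$ is a polynomial of degree $n$ in $p$. Its coefficients are continuous in $u$, and the leading one is positive. So the genotype law is a continuous function of the eight parameters $Q_{11},Q_{12},u_1,u_2,\E p,\dots,\E p^4$. Let these range over a nonempty open set of feasible values on which $Q$ is invertible, $Q_{11}>\frac12$ and $\beta>0$.

The genotype law is determined by the moments $\E\pi_1^i\pi_2^j$ with $i,j\le2$. Since $\E\pi_1=\E\pi_2$, these are seven numbers. By invariance of domain, two different parameter values have the same genotype law. Their matrices $Q$ differ. Indeed, when $Q$ is given, the moments of degree one and two determine $\E p$, $\E p^2$, $u_1$ and $u_2$, and then $\E\pi_1^2\pi_2$ and $\E\pi_1^2\pi_2^2$ determine $\E p^3$ and $\E p^4$. As $Q_{11}>\frac12$ in both, the two matrices are not equivalent.
\end{proof}

\subsection{Discussion of the conditions}

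The exception for cherries in Theorem~\ref{thm:general} is a real limit of the forms $U$ and $W$, see Remark~\ref{rem:binomial}. We do not know whether higher moments resolve every cherry when the drift mechanism is unknown. Nor do we know whether skewness can be dropped for pure Wright--Fisher drift without an outgroup, since the example in Theorem~\ref{thm:necessary}(a) uses another kernel.

The model leaves out mutation and selection on the branches, gene flow between the ancestral populations, and filtering of SNPs by a threshold on their sample frequency. Departures from the admixture model can make ancestry proportions misleading \cite{LvDF}, and the theorems above do not protect against this.

\section{Consistency}

Fix $N$ and one of the models $\mathcal M^{\mathrm{WF}}$ and $\mathcal M^{\mathrm{BN}}$. A parameter $\omega$ consists of $K$, the tree, $Q\in\Qred_K$, the edge constants $u_v\in(0,1)$, and numbers $\alpha>0$ and $\beta\ne0$. Formula \eqref{eq:entries} defines $\Psi(\omega)$ for every such $\omega$, and $\Psi$ is smooth for a fixed tree. Since tree bases allow arbitrary positive factors, the proof of Theorem~\ref{thm:main} shows that $\Psi$ is injective up to relabelling on this whole set.

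Let $\Omega_n$ be the set of parameters with $u_v\in[1/n,1-1/n]$ and $\alpha,|\beta|\in[1/n,n]$, for which $Q$ has $K$-th singular value at least $1/n$ after any one column is deleted. As $K<N$, only finitely many trees occur. The sets $\Omega_n$ are compact, invariant under relabelling, and increase to the whole parameter set.

Put $\hat\Psi=M^{-1}\sum_s\psi(G_{s\star})$. Let $\hat n$ be the smallest $n\le M$ such that $\Psi(\Omega_n)$ comes within $M^{-1/3}$ of $\hat\Psi$. Let $\hat\omega$ be a measurable minimiser of $\|\Psi(\cdot)-\hat\Psi\|$ over $\Omega_{\hat n}$. If there is no such $n$, choose $\hat\omega$ arbitrarily.

\begin{theorem}\label{thm:rate}
For every element of the model, as $M\to\infty$, the estimator $\hat\omega$ has the correct $K$ and the correct rooted tree with probability tending to one. After relabelling, $\hat Q-Q=O_P(M^{-1/2})$, and $\hat u_v-u_v=O_P(M^{-1/2})$ for every edge.
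\end{theorem}
\begin{proof}
We first show that the derivative of $\Psi$ is injective. Take a smooth curve of parameters with $\dot\Psi=0$ at $t=0$, where we allow $Q$ to have negative entries. For $x\in\ker Q$, differentiating $Q^\top UQ$ gives $Q^\top U\dot Qx=0$, and so $\dot Qx=0$. Hence $\dot Q=JQ$ for a matrix $J$ with $e^\top J=0$. Put $R_t=I+tJ$. As in Lemma~\ref{lem:observe}(b), the forms $U_t(R_t\cdot,R_t\cdot)$ and $W_t(R_t\cdot,R_t\cdot,R_t\cdot)$ have derivative zero. By Lemma~\ref{lem:derivative} the curve has velocity zero.

Let $\omega$ be the true parameter, and let $n$ be minimal with $\omega\in\Omega_n$. Since $\psi$ is bounded, $\hat\Psi-\Psi(\omega)=O_P(M^{-1/2})$. By injectivity, the compact set $\Psi(\Omega_{n-1})$ does not contain $\Psi(\omega)$. So $\hat n=n$ with probability tending to one, and then
\[
\|\Psi(\hat\omega)-\Psi(\omega)\|\le2\|\hat\Psi-\Psi(\omega)\|.
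\]
Compactness and injectivity give $\hat\omega\to\omega$ in probability, after relabelling. Because the derivative is injective, $\|\omega'-\omega\|$ is at most a constant times $\|\Psi(\omega')-\Psi(\omega)\|$ for $\omega'$ near $\omega$. This gives the rate.
\end{proof}

Independence of the SNPs was used only to get $\hat\Psi-\Psi(\omega)=O_P(M^{-1/2})$. The theorem therefore also holds for linked SNPs, if the sequence $\psi(G_{s\star})$ is stationary with summable covariances. The constant in the rate depends on $\omega$, and we make no claim about the cost of computing $\hat\omega$.

\appendix

\section{Moments of drift trees}\label{sec:moments}

This appendix computes the forms \eqref{eq:UW} and proves the inequalities on which uniqueness rests.

We write $v'\le v$ if $v'$ is $v$ or a descendant of $v$. The parent of $v$ is $\bar v$, and the edge from $\bar v$ to $v$ has constants $(u_v,w_v)$. The most recent common ancestor of $j$ and $k$ is $j\vee k$. Sums over vertices omit the root. Put
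\[
\alpha_v=\E h(p_v),\qquad\beta_v=\E[h(p_v)(1-2p_v)],\qquad\theta_v=\beta_v/\alpha_v,
\]
so that $\alpha_v=u_v\alpha_{\bar v}$ and $\beta_v=w_v\beta_{\bar v}$. At the root we drop the subscript. For the other vertices put
\[
c_v=\alpha_{\bar v}-\alpha_v>0,\qquad d_v=\theta_{\bar v}-\theta_v,\qquad t_v=2\theta_{\bar v}c_v-d_v\alpha_v=\beta_{\bar v}(2-3u_v+w_v).
\]
For $x\in\re^K$ let $x_v$ be the sum of $x_k$ over the leaves $k\le v$. Let $V_v$ be the span of the vectors $e_k$ with $k\le v$. A \emph{side} is the sum of the spaces $V_v$ over some, but not all, children $v$ of the root. The remaining children give the complementary side. The restrictions of $U$ and $W$ to $V_v$ are the forms of the subtree with root $v$.

\subsection{Second and third moments}

Define
\begin{equation}\label{eq:CT}
C=\alpha\sigma^2-U,\qquad T=W-3\theta\sigma U+2\theta\alpha\sigma^3 .
\end{equation}

\begin{lemma}\label{lem:moments}
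For every drift tree,
\begin{equation}\label{eq:expansion}
C(x,x)=\sum_vc_vx_v^2,\qquad T(x,x,x)=\sum_vt_vx_v^3+3\sum_{v'<v}d_vc_{v'}x_vx_{v'}^2 .
\end{equation}
In particular $C$ is positive definite, and $C(a,b)=0$ and $T(a,b,\cdot)=0$ whenever $a$ and $b$ lie in complementary sides. Furthermore
\begin{equation}\label{eq:entries}
U(e_j,e_k)=\alpha_{j\vee k},\qquad W(e_j,e_k,e_l)=\theta_{j\vee k\vee l}\min\{\alpha_{j\vee k},\alpha_{j\vee l},\alpha_{k\vee l}\},
\end{equation}
and $U$ is nondegenerate.
\end{lemma}
\begin{proof}
Put $\Delta_v=p_v-p_{\bar v}$ and $Z=fx-\sigma(x)p=\sum_vx_v\Delta_v$. Consider a product of increments in which some $\Delta_v$ occurs exactly once and no $\Delta_{v'}$ with $v'<v$ occurs. It has mean zero, also conditionally on $p$. Moreover $\E[\Delta_v^2\mid p]=c_vh(p)/\alpha$. Hence $\E[Z\mid p]=0$ and $\E[Z^2\mid p]=\alpha^{-1}h(p)\sum_vc_vx_v^2$. Substituting $fx=\sigma(x)p+Z$ in \eqref{eq:UW} gives
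\[
U(x,x)=\alpha\sigma(x)^2-\E Z^2,\qquad W(x,x,x)=\beta\sigma(x)^3-3\theta\sigma(x)\E Z^2+2\E Z^3 .
\]
So $C(x,x)=\E Z^2$ and $T(x,x,x)=2\E Z^3$.

The same expansion along one edge reads $\beta_v=\beta_{\bar v}-3\theta_{\bar v}c_v+2\E\Delta_v^3$, so $2\E\Delta_v^3=t_v$. The only other triple products with nonzero mean are $\Delta_v\Delta_{v'}^2$ with $v'<v$. Since $2\Delta_v=(1-2p_{\bar v})-(1-2p_v)$,
\[
2\E[\Delta_v\Delta_{v'}^2]=\frac{c_{v'}}{\alpha_v}\E[2\Delta_vh(p_v)]=\frac{c_{v'}}{\alpha_v}(u_v\beta_{\bar v}-\beta_v)=c_{v'}d_v .
\]
This proves \eqref{eq:expansion}.

If all indices are equal, \eqref{eq:entries} is the definition. Otherwise apply \eqref{eq:CT} to the subtree rooted at the most recent common ancestor of the indices. There the relevant entry of $C$ or $T$ vanishes. For the second formula use also that at least two of $j\vee k$, $j\vee l$, $k\vee l$ equal that ancestor. Finally, $U$ is negative definite on the hyperplane $\ker\sigma$ and $U(e_1,e_1)>0$, so $U$ is nondegenerate.
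\end{proof}

\begin{definition}\label{def:basis}
Let $V$ be a real vector space with a linear form $\sigma$, a quadratic form $U$ and a cubic form $W$. A basis of $V$ is a \emph{tree basis} if, in its coordinates, $\sigma$ is the sum of the coordinates, and $U$ and $W$ are positive multiples of the forms of a skewed drift tree.
\end{definition}

We absorb the two positive factors into the numbers $\alpha_v$ and $\beta_v$, respectively. The formulas \eqref{eq:CT}--\eqref{eq:entries} are homogeneous, so they remain valid. We call $(\alpha,\theta)$ the \emph{root pair} of the basis.

\subsection{Inequalities}

Let $o$ be the vector with $C(o,\cdot)=\sigma$. For complementary sides $A$ and $B$ write $o=o_A+o_B$, and put
\begin{equation}\label{eq:sides}
A_0=A\cap\ker\sigma,\qquad m_A=\sigma(o_A)=C(o_A,o_A),\qquad\kappa_A=T(o_A,o_A,o_A)/m_A .
\end{equation}
For each leaf $k$ we have $\sum_{v\ge k}c_vo_v=C(o,e_k)=1$. Therefore
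\[
\phi_v=\sum_{k\le v'<v}c_{v'}o_{v'}
\]
does not depend on the choice of the leaf $k\le v$. It is $0$ at the leaves and $1$ at the root. One may think of $c_v$ as a resistance, of $o_v$ as a current and of $\phi_v$ as a potential.

\begin{lemma}\label{lem:positive}
All $o_v$ are positive, and $m_A>1/\alpha$ for every side $A$.
\end{lemma}
\begin{proof}
We claim that $\phi_{\bar v}=c_vo_v+\phi_v$ is a positive multiple of $o_v$. This is clear for a leaf. If it holds for the children of $v$, then summing over them shows that $\phi_v$ is a positive multiple of $o_v$, and the claim follows for $v$. Starting from the value $1$ at the root, positivity now passes down the tree. By \eqref{eq:entries}, $0<U(o_A,o_A)=\alpha m_A^2-m_A$.
\end{proof}

\begin{lemma}\label{lem:ineq}
Let $\beta>0$.
\begin{enumerate}[(a)]
\item For every edge, $d_v>0$ and $t_v\ge c_vd_v$.
\item For all $x\ne0$, $\ 0<T(o,x,x)<(4\theta/\alpha)\,C(x,x)$.
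\item Let $A$ be a side of dimension at least two. If $T(o,x,a)=\lambda C(x,a)$ for all $x\in A_0$ and $a\in A$, then $\lambda\le\kappa_A$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a drift kernel and $p\downarrow0$ we have $\E Y^2=(1-u)p+O(p^2)$ and $2\E Y^3=(2-3u+w)p+O(p^2)$. So $(\E Y^2)^2\le\E Y\,\E Y^3$ gives $w\ge u(2u-1)$. With $r=w_v/u_v$ and $u=u_v$ we thus have $2u-1\le r\le u/(2-u)<1$. Put $\rho_v=d_v/c_v$. Substituting $c_v=\alpha_{\bar v}(1-u)$, $d_v=\theta_{\bar v}(1-r)$ and $t_v=\beta_{\bar v}(2-3u+ur)$ gives
\begin{align}
t_v\ge c_vd_v,\quad\rho_v\le2\theta_{\bar v}/\alpha_{\bar v}&\qquad\text{from }r\ge2u-1,\label{eq:lower}\\
t_v\le2c_vd_v,\quad\rho_v\ge2\theta_v/\alpha_v&\qquad\text{from }r\le u/(2-u).\label{eq:upper}
\end{align}
This proves (a). It also shows that $\rho_{v'}\le\rho_v$ if $v'$ is a child of $v$. Since $2u-1<u/(2-u)$, in at least one of the two lines the inequalities are strict.

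Polarise \eqref{eq:expansion} and use $\sum_{v'<v}c_{v'}o_{v'}x_{v'}=\phi_vx_v$. The result is
\begin{equation}\label{eq:lambda}
T(o,x,y)=\sum_v\lambda_vc_vx_vy_v,\qquad\lambda_v=\frac{t_vo_v}{c_v}+2\rho_v\phi_v+D_v>0,
\end{equation}
where $D_v=\sum_{v'>v}d_{v'}o_{v'}$. By \eqref{eq:upper},
\[
\lambda_v\le2\rho_v(c_vo_v+\phi_v)+D_v=2\rho_v\phi_{\bar v}+D_v .
\]
For a child $v$ of the root this gives $\lambda_v\le2\rho_v\le4\theta/\alpha$, and one of these two inequalities is strict. For a child $v'$ of any other vertex $v$ it gives, with \eqref{eq:lower},
\[
\lambda_{v'}\le2\rho_{v'}\phi_v+d_vo_v+D_v\le\lambda_v .
\]
So $\lambda_v$ does not increase down the tree, and (b) follows.

For (c), take $a=o_A$. The linear form $T(o,o_A,\cdot)$ then vanishes on $A_0$, so it equals $\kappa_A\sigma$ on $A$. For each leaf $k$ of $A$, \eqref{eq:lambda} gives
\[
\kappa_A=\sum_{v\ge k}\lambda_vc_vo_v\ge\lambda_k .
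\]
The side contains two leaves $j,k$ with the same parent. With $x=a=e_j-e_k$ we get $\lambda(c_j+c_k)=\lambda_jc_j+\lambda_kc_k\le\kappa_A(c_j+c_k)$.
\end{proof}

\section{Splittings}\label{sec:splittings}

In this appendix $V,\sigma,U,W$ are fixed and $\dim V=K$. We show that the root pair can be recognised without knowing the basis, and we then recover the tree from the top down.

Any pair $(\alpha,\theta)$ of positive numbers defines forms $C$ and $T$ by \eqref{eq:CT}.

\begin{definition}
The pair $(\alpha,\theta)$ is \emph{admissible} if $C$ is positive definite and the vector $o$ with $C(o,\cdot)=\sigma$ satisfies the inequalities of Lemma~\ref{lem:ineq}(b). A \emph{splitting} of the pair is a decomposition $V=A\oplus B$ into nonzero subspaces such that $C(a,b)=0$ and $T(a,b,\cdot)=0$ for all $a\in A$, $b\in B$.
\end{definition}

The root pair of a tree basis with $\beta>0$ is admissible, and complementary sides form a splitting of it.

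Consider any splitting of an admissible pair, and let $P$ be the projection onto $A$ along $B$. Then
\begin{equation}\label{eq:move}
C(Px,y)=C(x,Py),\qquad T(Px,y,z)=T(x,Py,z)=T(x,y,Pz).
\end{equation}
For $0\ne a\in A$ we have $T(o_A,a,a)=T(o,a,a)>0$. So $o_A\ne0$, and the pair is also admissible on $A$. We use the notation \eqref{eq:sides} for all splittings. Then $m_A>0$ and $0<\kappa_A<4\theta/\alpha$.

\subsection{Uniqueness of the root}

\begin{proposition}\label{prop:root}
Let $(\alpha,\theta)$ be the root pair of a tree basis with $\beta>0$, and let $(\tilde\alpha,\tilde\theta)$ be a different admissible pair. Put
\[
\delta=\tilde\alpha-\alpha,\qquad\eps=\tilde\theta-\theta,\qquad\mu=(\theta+\tilde\theta)\delta-\eps\alpha=(\theta+\tilde\theta)\tilde\alpha-2\tilde\theta\alpha .
\]
Suppose that $\eps\ge0$ and $\mu\ge0$, or that $\eps>0$ and $K\ge3$. Then $(\tilde\alpha,\tilde\theta)$ has no splitting.
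\end{proposition}
\begin{proof}
Objects that belong to the second pair carry a tilde. By \eqref{eq:CT}, $\tilde C=C+\delta\sigma^2$ and
\begin{multline}\label{eq:diff}
\tilde T(x,y,z)-T(x,y,z)\\
=\eps\big[\sigma(x)C(y,z)+\sigma(y)C(x,z)+\sigma(z)\tilde C(x,y)\big]+\mu\,\sigma(x)\sigma(y)\sigma(z).
\end{multline}
Let $A,B$ be complementary sides. Suppose that $V=\tilde A\oplus\tilde B$ is a splitting of the second pair, with projection $\tilde P$ onto $\tilde A$.

Let $x\in A_0$, $y=\tilde Px$, $b\in B$ and $z\in V$. We have $\sigma(x)=0$, $C(x,b)=0$ and $T(x,b,\cdot)=0$. So \eqref{eq:move} and \eqref{eq:diff} give
\[
\tilde T(y,b,z)=\tilde T(x,b,\tilde Pz)=\eps\sigma(b)\tilde C(x,\tilde Pz)=\eps\sigma(b)\tilde C(y,z).
\]
Subtract \eqref{eq:diff}, evaluated at $(y,z,b)$:
\[
T(y,b,z)=-\eps\sigma(y)C(b,z)-\sigma(z)\big[\eps C(y,b)+\mu\sigma(y)\sigma(b)\big].
\]
The choice $z=o_A$ shows that the bracket vanishes. Hence, for all $b\in B$,
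\begin{equation}\label{eq:key}
\eps C(y,b)=-\mu\,\sigma(y)\sigma(b),\qquad T(y,b,b)=-\eps\,\sigma(y)C(b,b).
\end{equation}
The subspaces $H=A_0\oplus B_0$ and $\tilde H=\tilde A_0\oplus\tilde B_0$ both have codimension two. We distinguish two cases.

\medskip\noindent\emph{Case 1: $H\ne\tilde H$.}
Then $H\not\subseteq\tilde H$. After interchanging $A$ and $B$ if necessary, we can choose $x\in A_0$ with $\sigma(y)=1$. The first identity in \eqref{eq:key} says that the $B$-component of $\eps y$ is $-\mu o_B$. The second then gives $\mu T(o,b,b)=\eps^2C(b,b)$. By admissibility $\mu\ge\eps^2\alpha/(4\theta)$, that is,
\[
4\theta(\theta+\tilde\theta)\,\tilde\alpha\ge(8\theta\tilde\theta+\eps^2)\,\alpha .
\]
So far we have used only that both pairs are admissible and have a splitting. Since also $\tilde H\not\subseteq H$, their roles can be interchanged, which gives
\[
4\tilde\theta(\theta+\tilde\theta)\,\alpha\ge(8\theta\tilde\theta+\eps^2)\,\tilde\alpha .
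\]
Multiply the two inequalities and use $(\theta+\tilde\theta)^2=4\theta\tilde\theta+\eps^2$. What remains is $\eps^4\le0$. So $\theta=\tilde\theta$, and the two inequalities then give $\alpha=\tilde\alpha$. This is a contradiction.

\medskip\noindent\emph{Case 2: $H=\tilde H$.}
Since $\sigma$ vanishes on $H$, its orthogonal complement $L$ is the same for $C$ and for $\tilde C$. The plane $L$ is spanned by $o_A$ and $o_B$. It is also spanned by the components of $\tilde o$ in $\tilde A$ and $\tilde B$. Rescale these components to vectors $\tilde a$ and $\tilde b$ with $\sigma(\tilde a)=\sigma(\tilde b)=1$, and write
\[
\tilde a=S_Ao_A-X_Bo_B,\qquad\tilde b=-X_Ao_A+S_Bo_B .
\]
The vector $\tilde o$ is a positive multiple of $o$, because $\tilde C(o,\cdot)$ is a multiple of $\sigma$ and $\tilde C(o,o)>0$. So $(o_A+o_B)/\sigma(o)$ lies strictly between $\tilde a$ and $\tilde b$ on the line $L\cap\{\sigma=1\}$. Along this line the coefficient of $o_A$ increases when that of $o_B$ decreases. After interchanging $\tilde A$ and $\tilde B$ if necessary, we therefore have $S_A,S_B>0$.

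Now $\tilde C(\tilde a,\tilde b)=0$ and $\sigma(\tilde a)+\sigma(\tilde b)=2$ read
\begin{equation}\label{eq:two}
m_AS_AX_A+m_BS_BX_B=\delta,\qquad m_A(S_A-X_A)+m_B(S_B-X_B)=2 .
\end{equation}
By \eqref{eq:diff}, the identities $\tilde T(\tilde a,\tilde b,o_A)=\tilde T(\tilde a,\tilde b,o_B)=0$ read
\begin{equation}\label{eq:three}
\kappa_AS_AX_A=\eps(S_A-X_A)+\mu,\qquad\kappa_BS_BX_B=\eps(S_B-X_B)+\mu .
\end{equation}

We show that $\mu\ge0$ holds also under the second hypothesis. Let $\eps>0$ and $K\ge3$. By symmetry we may assume $\dim A\ge2$. For $x\in A_0$, $a\in A$ and $z\in\{\tilde a,\tilde b\}$, \eqref{eq:diff} gives
\begin{equation}\label{eq:eigen}
\tilde T(x,z,a)=T(x,z,a)+\eps C(x,a).
\end{equation}
Let $x\in A_0$ and $y=\tilde Px$. As $x\in\tilde H$, we have $\sigma(y)=0$. By \eqref{eq:key}, $y$ is $C$-orthogonal to $B$, so $y\in A_0$. Thus $x'=x-y$ lies in $A_0\cap\tilde B$, and \eqref{eq:eigen} gives
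\[
0=\tilde T(x',\tilde a,x')=S_AT(o,x',x')+\eps C(x',x').
\]
Hence $x'=0$, and $A_0\subseteq\tilde A$. Now \eqref{eq:eigen} with $z=\tilde b$ gives
\[
X_AT(o,x,a)=\eps C(x,a)\qquad(x\in A_0,\ a\in A).
\]
So $X_A>0$, and Lemma~\ref{lem:ineq}(c) gives $\kappa_AX_A\ge\eps$. By \eqref{eq:three}, $\mu=(\kappa_AX_A-\eps)S_A+\eps X_A\ge0$.

Under either hypothesis we now have $\eps,\mu\ge0$. Then $\delta>0$, since $(\theta+\tilde\theta)\delta=\mu+\eps\alpha$ and the two pairs differ. Also $X_A,X_B\ge0$ by \eqref{eq:three}. Add the equations \eqref{eq:three} with weights $m_A$ and $m_B$. With \eqref{eq:two} and Lemma~\ref{lem:positive} we find
\begin{align*}
\frac{2(\theta+\tilde\theta)\delta}\alpha=2\eps+\frac{2\mu}\alpha
&\le2\eps+\mu(m_A+m_B)\\
&=\kappa_Am_AS_AX_A+\kappa_Bm_BS_BX_B<\frac{4\theta\delta}\alpha .
\end{align*}
This contradicts $\tilde\theta\ge\theta$.
\end{proof}

\begin{proposition}\label{prop:unique}
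Two tree bases of $V$ can be numbered so that their rooted trees are equal, and $V_v=\tilde V_v$ for every vertex $v$ that is not a child of a cherry.
\end{proposition}
\begin{proof}
The vectors $o$ and $\tilde o$ are positive multiples of each other, as in Case~2 above. By Lemma~\ref{lem:positive} and \eqref{eq:entries}, $W(o,o,o)$ has the sign of $\beta$. So $\beta$ and $\tilde\beta$ have the same sign. Replacing every frequency $p$ by $1-p$ changes $W$ into $-W$, and preserves $U$ and the edge constants. We may therefore assume $\beta,\tilde\beta>0$.

We use induction on $K$. For $K=2$ there is nothing to prove. Let $K\ge3$, and suppose that the root pairs differ. Order them so that $\eps>0$, or so that $\eps=0$ and $\delta>0$. In the second case $\mu>0$. Both pairs have a splitting, which contradicts Proposition~\ref{prop:root}. So the root pairs agree, and $C=\tilde C$, $T=\tilde T$.

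Next, the root pair has no splitting on $V_v$ if $v$ is a child of the root. This is trivial for a leaf. Otherwise apply Proposition~\ref{prop:root} on $V_v$, with $(\alpha_v,\theta_v)$ as the first pair and $(\alpha,\theta)$ as the second. Its hypotheses hold by Lemma~\ref{lem:ineq}, because here $\eps=d_v$ and $\mu=t_v-c_vd_v$.

We finish with Harrison's argument for the uniqueness of direct sum decompositions of forms \cite{Harrison}. Let $P$ be the projection onto $V_v$ along the complementary side, and let $\tilde P$ be such a projection for the second tree. By \eqref{eq:move},
\[
T(P\tilde Px,y,z)=T(x,Py,\tilde Pz)=T(\tilde PPx,y,z).
\]
Since $T(\cdot,\cdot,o)$ is positive definite, $P$ and $\tilde P$ commute. So $V_v$ is the direct sum of its intersections with the spaces $\tilde V_{v'}$, where $v'$ runs over the children of the second root. As there is no splitting on $V_v$, it lies in one of these spaces. By symmetry the two decompositions of $V$ coincide. Apply the induction hypothesis to each summand of dimension at least two.
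\end{proof}

\subsection{Cherries}

\begin{lemma}\label{lem:cherry}
Let $K=2$. Up to order, there is at most one tree basis whose two kernels are Wright--Fisher kernels. Locally, this basis is a smooth function of $(U,W)$. The same holds for Balding--Nichols kernels.
\end{lemma}
\begin{proof}
Let $x_0$ be the vector with $\sigma(x_0)=1$ that is $U$-orthogonal to $\ker\sigma$. Fix one of the two vectors $x_1\in\ker\sigma$ with $U(x_1,x_1)=-U(x_0,x_0)$. Let $W_n$ be the value of $W$ at $n$ copies of $x_1$ and $3-n$ copies of $x_0$. None of this refers to a basis.

Order a tree basis so that $e_1-e_2$ is a positive multiple of $x_1$. Put
\[
\gamma_k=1-u_k,\quad\tau_k=\frac{2-3u_k+w_k}{\gamma_k^2},\quad\Gamma=\gamma_1+\gamma_2,\quad\eta=\frac{\gamma_1\gamma_2}\Gamma,\quad\xi=\frac{\gamma_1-\gamma_2}{\sqrt\Gamma}.
\]
Then $0<\eta<\frac12$ and $\Gamma=\xi^2+4\eta$, and
\[
x_0=(\gamma_2e_1+\gamma_1e_2)/\Gamma,\qquad x_1=\ell\,(e_1-e_2),\qquad\ell=\sqrt{(1-\eta)/\Gamma}.
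\]
So $x_0$, $x_1$, $\eta$ and $\xi$ determine the basis smoothly. It suffices to show that the map from $(\eta,\xi)$ to the ratios $W_0:W_1:W_2:W_3$ is injective and has an injective derivative. By Lemma~\ref{lem:moments},
\begin{equation}\label{eq:Wn}
\begin{aligned}
W_0/\beta&=1-3\eta+\eta^2(\gamma_2\tau_1+\gamma_1\tau_2)/\Gamma,&W_1/\beta&=\ell\eta^2(\tau_1-\tau_2),\\
W_2/\beta&=\ell^2\big(\eta(\gamma_1\tau_1+\gamma_2\tau_2)-\Gamma\big),&W_3/\beta&=\ell^3(\gamma_1^2\tau_1-\gamma_2^2\tau_2).
\end{aligned}
\end{equation}

\emph{Wright--Fisher kernels.} Here $\tau_k=3-\gamma_k$. In the coordinates $r=\eta/(1-\eta)$ and $\zeta=\xi/\sqrt{1-\eta}$, the vector $(W_0,\dots,W_3)$ is proportional to
\[
\big(1-r^3,\ -r^2\zeta,\ -(1-r+r\zeta^2),\ \zeta(3-\zeta^2)\big).
\]
Moreover $r>0$ and
\[
r+\zeta^2=\frac{\gamma_1^2+\gamma_2^2-\gamma_1\gamma_2}{\gamma_1+\gamma_2-\gamma_1\gamma_2}<1 .
\]
The ratio $W_3/W_0$ has the sign of $\zeta$. If $\zeta=0$, then $-W_0/W_2=1+r+r^2$ determines $r$, and these two ratios have a nonzero Jacobian at such a point.

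If $\zeta\ne0$, put $y=\zeta^2$. The ratio $q=-W_1/W_3=r^2/(3-y)$ confines us to the curve $r=\sqrt{q(3-y)}$. On this curve $y+r^3$ is a convex function of $y$. So the values $y\in(0,1)$ with $y+r^3<1$ form an interval, which contains all candidates. On this interval
\[
\frac d{dy}\log\Big|\frac{W_3}{W_0}\Big|=\frac{3(1-y-r^3)}{2y(3-y)(1-r^3)}>0 .
\]
Hence $q$ and $W_3/W_0$ determine $(r,\zeta)$, and their Jacobian is nonzero.

\emph{Balding--Nichols kernels.} Here $\tau_k=4/(1+\gamma_k)$. Up to the common factor $\beta/((1+\gamma_1)(1+\gamma_2))$,
\begin{align*}
W_0&=(1+\eta)(1-4\eta^2)+(1-\eta)^2\xi^2,&W_1&=-4\eta^2(1-\eta)^{1/2}\xi,\\
W_2&=-(1-\eta)\big(1-4\eta^2+(1+\eta)\xi^2\big),&W_3&=4(1+\eta)(1-\eta)^{3/2}\xi .
\end{align*}
Again $W_3/W_0$ has the sign of $\xi$. If $\xi=0$, then $-W_2/W_0=(1-\eta)/(1+\eta)$ determines $\eta$, and these two ratios have a nonzero Jacobian. If $\xi\ne0$, then $-W_1/W_3=\eta^2/(1-\eta^2)$ determines $\eta$. For fixed $\eta$, the ratio $-W_2/W_0$ is a fractional linear function of $\xi^2$ with determinant $4\eta(1-\eta)(1-4\eta^2)>0$. So it determines $\xi^2$, and the Jacobian is nonzero.
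\end{proof}

\begin{remark}\label{rem:binomial}
For binomial sampling of $n$ gene copies on both edges we have $\tau_1=\tau_2=2$. Then \eqref{eq:Wn} gives the ratios $1:0:-1:0$ for every $n$. So one pair of forms has infinitely many tree bases, and Lemma~\ref{lem:cherry} fails for general drift kernels.
\end{remark}

\subsection{The derivative}

The last lemma is the linearised form of the preceding results.

\begin{lemma}\label{lem:derivative}
Fix a tree, with Wright--Fisher kernels on all edges or Balding--Nichols kernels on all edges. Let $U_t,W_t$ be the forms along a smooth curve of parameters $((u_v),\alpha,\beta)$ with $\beta\neq0$. Let $R_t=I+tJ$ with $e^\top J=0$. If $U_t(R_t\cdot,R_t\cdot)$ and $W_t(R_t\cdot,R_t\cdot,R_t\cdot)$ have derivative zero at $t=0$, then $J=0$ and the curve has velocity zero.
\end{lemma}
\begin{proof}
By \eqref{eq:entries} it suffices to prove $J=0$. We may assume $\beta>0$, and we use induction on $K$. The transformed forms have the tree basis $(R_t^{-1}e_k)$, so the case $K=2$ follows from Lemma~\ref{lem:cherry}.

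Let $K\ge3$, and put $\delta=\dot\alpha$, $\eps=\dot\theta$ and $\mu=2\theta\delta-\eps\alpha$. After reversing $t$ if necessary, either $\eps>0$, or $\eps=0$ and $\mu\ge0$. By \eqref{eq:CT}, the transforms of $C_t$ and $T_t$ have derivatives $\delta\sigma^2$ and $3\eps\sigma C+\mu\sigma^3$. Let $A,B$ be complementary sides. They split $(C_t,T_t)$ for all $t$. So for $a,a'\in A$ and $b\in B$,
\begin{align}
C(Ja,b)+C(a,Jb)&=\delta\,\sigma(a)\sigma(b),\label{eq:lin1}\\
T(a,a',Jb)&=\sigma(b)\big[\eps C(a,a')+\mu\,\sigma(a)\sigma(a')\big],\label{eq:lin2}
\end{align}
and likewise with $A$ and $B$ interchanged.

By \eqref{eq:lin2} with $a=o_A$ and Lemma~\ref{lem:ineq}(b), the $A$-component of $Jb$ vanishes when $\sigma(b)=0$. The same holds for the $B$-component of $Ja$ when $\sigma(a)=0$. By \eqref{eq:lin1} these components are then $\sigma(b)X_Ao_A$ and $\sigma(a)X_Bo_B$, for numbers $X_A,X_B$ with $X_A+X_B=\delta$. Taking $a=a'=o_A$ in \eqref{eq:lin2}, and likewise for $B$, gives
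\[
\kappa_AX_A=\eps+\mu m_A,\qquad\kappa_BX_B=\eps+\mu m_B .
\]
Suppose $\eps>0$ and, say, $\dim A\ge2$. Then \eqref{eq:lin2} gives $X_AT(o,x,a)=\eps C(x,a)$ for $x\in A_0$ and $a\in A$. So $X_A>0$, and Lemma~\ref{lem:ineq}(c) gives $\kappa_AX_A\ge\eps$, that is, $\mu\ge0$.

In all cases, then, $\eps,\mu,X_A,X_B\ge0$. By Lemma~\ref{lem:positive},
\[
\frac{4\theta}\alpha(X_A+X_B)=2\eps+\frac{2\mu}\alpha\le\kappa_AX_A+\kappa_BX_B .
\]
Since $\kappa_A,\kappa_B<4\theta/\alpha$, we get $X_A=X_B=0$. Thus $J$ maps every side into itself, and in particular it maps $V_v$ into itself for each child $v$ of the root. If $v$ is a leaf, $J$ vanishes on $V_v$ because $e^\top J=0$. Otherwise it vanishes there by the induction hypothesis.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AG} M. Abdolali and N. Gillis. Simplex-structured matrix factorization: sparsity-based identifiability and provably correct algorithms. arXiv:2007.11446.
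\bibitem{ANL} D. H. Alexander, J. Novembre and K. Lange. Fast model-based estimation of ancestry in unrelated individuals. \emph{Genome Research} 19 (2009), 1655--1664.
\bibitem{AGHKT} A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade and M. Telgarsky. Tensor decompositions for learning latent variable models. \emph{J. Mach. Learn. Res.} 15 (2014), 2773--2832.
\bibitem{BN} D. J. Balding and R. A. Nichols. A method for quantifying differentiation between populations at multi-allelic loci and its implications for investigating identity and paternity. \emph{Genetica} 96 (1995), 3--12.
\bibitem{CS} I. Cabreros and J. D. Storey. A likelihood-free estimator of population structure bridging admixture models and principal components analysis. \emph{Genetics} 212 (2019), 1009--1029.
\bibitem{Comon} P. Comon. Independent component analysis, a new concept? \emph{Signal Processing} 36 (1994), 287--314.
\bibitem{FSP} D. Falush, M. Stephens and J. K. Pritchard. Inference of population structure using multilocus genotype data: linked loci and correlated allele frequencies. \emph{Genetics} 164 (2003), 1567--1587.
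\bibitem{FMHS} X. Fu, W.-K. Ma, K. Huang and N. D. Sidiropoulos. Blind separation of quasi-stationary sources: exploiting convex geometry in covariance domain. \emph{IEEE Trans. Signal Process.} 63 (2015), 2306--2320.
\bibitem{Harrison} D. K. Harrison. A Grothendieck ring of higher degree forms. \emph{J. Algebra} 35 (1975), 123--138.
\bibitem{Heinzel} C. S. Heinzel. Consistency and central limit results for the maximum likelihood estimator in the admixture model. arXiv:2507.19564.
\bibitem{HBP} C. S. Heinzel, F. Baumdicker and P. Pfaffelhuber. Revealing the range of equally likely estimates in the admixture model. \emph{G3} (2025).
\bibitem{Kimura} M. Kimura. Solution of a process of random genetic drift with a continuous model. \emph{Proc. Natl. Acad. Sci. USA} 41 (1955), 144--150.
\bibitem{LvDF} D. J. Lawson, L. van Dorp and D. Falush. A tutorial on how not to over-interpret STRUCTURE and ADMIXTURE bar plots. \emph{Nature Communications} 9 (2018), 3258.
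\bibitem{MZ} G. Mesters and P. Zwiernik. Non-independent components analysis. arXiv:2206.13668.
\bibitem{NH} V. Nguyen and N. Ho. The geometry of identifiability and recovery in categorical admixture models. arXiv:2612.41741.
\bibitem{Patterson} N. Patterson et al. Ancient admixture in human history. \emph{Genetics} 192 (2012), 1065--1093.
\bibitem{PP} J. K. Pickrell and J. K. Pritchard. Inference of population splits and mixtures from genome-wide allele frequency data. \emph{PLoS Genetics} 8 (2012), e1002967.
\bibitem{PSD} J. K. Pritchard, M. Stephens and P. Donnelly. Inference of population structure using multilocus genotype data. \emph{Genetics} 155 (2000), 945--959.
\bibitem{RSZ} A. Ribot, A. Seigal and P. Zwiernik. Beyond independent component analysis: identifiability and algorithms. arXiv:2510.07525.
\bibitem{VGL} O. Vu Thanh, N. Gillis and F. Lecron. Bounded simplex-structured matrix factorization: algorithms, identifiability and applications. arXiv:2209.12638.
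\bibitem{vW} J. van Waaij. Necessary and sufficient conditions for identifiability in the admixture model. arXiv:2202.05540.
\bibitem{vWL} J. van Waaij, S. Li, G. Garcia-Erill, A. Albrechtsen and C. Wiuf. Evaluation of population structure inferred by principal component analysis or the admixture model. arXiv:2302.04596.
\end{thebibliography}

\end{document}
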